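# Fewest Holds: A Rule That Improves on Catch-Up When Serving Is an Advantage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a service sport, a *hold* is a point won by the server. The Fewest-Holds Rule (*FH*) gives the serve to the player with fewer holds and, if holds are equal, to the player who is behind. We assume that points are independent, that the players hold with probabilities $p$ and $q$, and that a coin toss names the first server. Call a serving rule *moderate* if the loser never serves more times than the winner scores. We prove that if $p+q>1$, then among all moderate rules *FH* both gives the stochastically longest games and maximizes the probability that the better player wins. This holds under Win-by-One, Win-by-Two, and a general class of scoring systems. Under Win-by-One, the moderate rules are exactly those that keep the Standard Rule's pre-toss odds. Under Win-by-Two, they include the Standard Rule, the Catch-Up Rule, and every rule with the fairness guarantee of the tennis tiebreaker. *FH* is also strategy-proof, and it makes the effect of the toss exponentially small in the target score.

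## 1. Introduction

A service sport needs a scoring system, which says when a game is over, and a serving rule, which says who starts each point. Badminton, squash, and volleyball use the Standard Rule (*SR*), under which the winner of a point serves next. Brams, Ismail, Kilgour, and Stromquist [5] proposed the Catch-Up Rule (*CR*), under which the loser of a point serves next.

They showed that under Win-by-One, *CR* has the same win probabilities as *SR* and, when serving is an advantage, a greater expected length. But most sports use Win-by-Two, where the equality fails. Both rules also favor the first server noticeably. And comparing a few rules does not reveal how close games can be made without hurting the better player.

Call a point a *hold* if the server wins it and a *break* if the receiver does. We study the

- **Fewest-Holds Rule (*FH*):**
  1. The player with fewer holds serves.
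  2. If holds are equal, the player who is behind serves.
  3. If the score is also level, the previous server serves again.

Equivalently, play proceeds in *rounds*. One player opens the round and serves until he or she holds, and then the other does the same. The trailing player opens the next round, and at a level score the order is reversed. When nobody is broken, the servers are $ABBAABBA\ldots$, as in a tennis tiebreaker.

Throughout, points are independent, every rally scores, and the players hold with probabilities $p,q\in(0,1)$. Serving is an advantage if $p+q>1$. A fair toss decides which player is the first server $A$ ("he") and which is $B$ ("she"). A *serving rule* may use the whole history of play, may randomize, and may be tailored to the values $p$ and $q$, but it is not told which player has which. When $p>q$, the *accuracy* of a rule is the probability that the player with hold probability $p$ wins. Accuracy and the distribution of the length are averaged over the toss.

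One might expect that keeping games close must cost accuracy. Our main result, Theorem 2, shows that when $p+q>1$ there is no conflict among *moderate* rules, those under which the loser never serves more times than the winner scores. In this class *FH* maximizes length and accuracy together, although it refers neither to the players' skills nor to the scoring system.

Two criteria used in [5] each force moderation. One is preserving the Win-by-One odds of *SR* (Theorem 1). The other, under Win-by-Two, is the fairness of the tennis tiebreaker (Section 4). In a Win-by-One game, and in a Win-by-Two tiebreaker with $p+q>1$, *FH* is most accurate among *all* rules (Theorems 1 and 3). Finally, *FH* is strategy-proof (Theorem 4) and nearly removes the effect of the toss (Theorem 5).

## 2. Win-by-One

### 2.1 Two Small Games

As in [5], we write $A$ or $B$ for a hold by that player, and $\overline A$ or $\overline B$ for a break won by that player. Put $\bar p=1-p$ and $\bar q=1-q$.

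In Best-of-3 under *FH*, the outcomes in which $A$ wins are $A\overline A$, $AB\overline A$, and $\overline BA\overline A$. If $A$ holds with probability $p$, he wins with probability $p\bar q(1+q+\bar p)$. At $p=q=\frac23$ this is $\frac{12}{27}$, which is nearer to $\frac12$ than the $\frac{16}{27}$ given by *SR* and *CR*.

In Best-of-5, suppose that play begins $A\overline AB$, so that $A$ leads 2–1 with one hold each. *CR* now lets $A$ serve for the game. *FH* gives the serve to $B$, which makes a fifth point more likely if $p+q>1$.

### 2.2 Probability That the Better Player Wins

Could some rule use the early points to detect the better player and then help that player win? Under Win-by-One, none does better than *SR*.

**Theorem 1.** *Let $p>q$ and $p+q\ne1$, and let the first player to reach $n$ points win. No serving rule is more accurate than SR. A rule is exactly as accurate as SR if and only if it never lets either player serve more than $n$ times.*

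The proof is in the Appendix. The condition does not involve $p$ or $q$. So a rule that matches the pre-toss odds of *SR* for one such pair matches them for every pair.

*SR*, *CR*, and *FH* all meet the condition, as we check in Section 3.1. The Trailing Rules of [5] fail it when $n\geq3$, since $A$ may be broken $n-1$ times and then hold $n-1$ times. They are therefore strictly less accurate.

That the rules meeting the condition are equally accurate is known. It is closely related to the invariance theorem of Kingston [7] and Anderson [2]. It also appears in work of Bechhofer and Kulkarni [3], whose procedures for selecting the better of two Bernoulli populations amount to Win-by-One games with at most $n$ serves each. Theorem 1 adds that every other rule is worse.

## 3. Win-by-Two and Other Scoring Systems

### 3.1 Moderate Rules

A *scoring system* is a nondecreasing function $g:\{0,1,\dots\}\to\{1,2,\dots\}$ with $g(y)-y$ bounded above. A player whose opponent has $y$ points wins on reaching $g(y)$. For example:

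- Win-by-One with target $n$ is $g(y)=n$.
- Win-by-Two with target $n\ge2$ is $g(y)=\max(n,y+2)$.
- A game to 21 with a golden point at 29–29 is $g(y)=\min(30,\max(21,y+2))$.

Let $x$ and $y$ be the scores of $A$ and $B$. The score is *live* if $x<g(y)$ and $y<g(x)$. At a live score, $A$ is *at game point* if $x+1=g(y)$, and similarly for $B$.

By monotonicity, both $g(x)$ and $g(y)$ exceed $\max(x,y)$ at a live score. So a trailing player is never at game point, and the winner finishes ahead. The leader always needs a bounded number of points, so the length $T$ of the game has a geometric tail, uniformly over serving rules.

Let $H$ be $A$'s holds minus $B$'s, and let $K$ be the breaks won by $A$ minus those won by $B$. If $s_A$ and $s_B$ count the serves made so far, then

$$x-y=H+K,\qquad s_A=y+H=x-K,\qquad s_B=x-H. \tag{1}$$

Thus a rule is moderate exactly when the winner always has at least as many holds as the loser.

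**Lemma 1.** *A rule is moderate if and only if $A$ serves only when $s_A<g(x)$, and $B$ only when $s_B<g(y)$.*

*Proof.* If $A$ serves when $s_A\ge g(x)$, then $B$ may win that point and all later ones. She finishes with $g(x)$ points, fewer than $A$'s serves. Conversely, suppose the condition holds and $B$ wins. Applying it to $A$'s last serve, and using the monotonicity of $g$, bounds his serves by her final score. The other case is symmetric. ∎

Under *SR*, the server's earlier serves number at most his or her own score. Under *CR*, and by (1) under *FH*, they number at most the opponent's score. All three rules are therefore moderate in every scoring system. Under Win-by-One, moderation is precisely the condition in Theorem 1.

### 3.2 Length and Accuracy

**Theorem 2.** *Let $p+q>1$, fix any scoring system, and let $R$ be any moderate rule.*

1. *For every $t$, $\Pr_{FH}(T>t)\ge\Pr_R(T>t)$.*
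2. *The expected lengths are equal if and only if $R$ obeys clauses 1 and 2 of FH with probability one.*
3. *If $p>q$, then FH is at least as accurate as $R$.*
4. *Under Win-by-Two with target $n\ge3$, FH has a strictly greater expected length than SR, CR, and the tennis order $ABBA\ldots$. If $p>q$, it is also strictly more accurate than each of them.*

The length is a strictly increasing function of the loser's score. So *FH* also maximizes, among moderate rules, the loser's expected score and the chance of reaching a tiebreaker.

The proof, given in the Appendix, compares "$A$ serves, then $B$" with "$B$ serves, then $A$." The order matters only at game point. When $A$ alone is at game point, letting $B$ go first moves probability $p+q-1$ from an immediate win for $A$ to a split of the two points. The amount moved is the same whichever player is better. The move lengthens the game. It also cannot lower accuracy, because under *FH* a comeback succeeds only when the evidence favors the player who makes it.

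Interchanges of this kind are familiar from two-armed bandit problems [4, 6]. Bechhofer and Kulkarni [3], and Kulkarni and Jennison [8], sought the *shortest* procedures in the Win-by-One setting, and clauses 1 and 2 correspond to the conjugate sampling rule used there when $p+q<1$. The Win-by-One length comparison is a mirror image of that work. What is new in Theorem 2 is that one rule is optimal in every scoring system, and for accuracy as well as length.

Miles [9] treated scoring systems as statistical tests and compared their efficiency, weighing accuracy against duration. Here the scoring system is fixed, and duration is desirable. Score distributions under *SR*, including Win-by-Two, are derived in [1].

**Corollary 1.** *Let $R$ be a rule, defined without reference to the target, that keeps the pre-toss odds of SR under Win-by-One for all targets and all hold probabilities. If $p+q>1$, then parts 1–3 of Theorem 2 hold for $R$ in every scoring system.*

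*Proof.* Suppose that $A$ serves at a live score $(x,y)$. Theorem 1 with target $\max(x,y)+1$ gives $s_A\le\max(x,y)<g(x)$. The same argument applies to $B$, so $R$ is moderate by Lemma 1. ∎

What if moderation is dropped? Even a designer who cares only about accuracy need depart from *FH* in just one direction, toward the trailing player.

**Theorem 3.** *Let $p>q$ and $p+q>1$, and fix any scoring system. Among all serving rules there is a most accurate one, possibly depending on $p$, $q$, and $g$, that obeys clauses 1 and 2 whenever they select a player who is not ahead. In the tiebreaker $g(y)=y+2$, played from 0–0, FH is most accurate among all serving rules.*

### 3.3 Incentive Compatibility

Since holding can cost a player the serve, one might suspect that throwing a point sometimes pays. Following [2, 5], fix a *serving schedule*, which lists in advance the result of each player's first serve, second serve, and so on. With probability one each list contains infinitely many holds, and we assume that it does.

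**Theorem 4.** *Under FH, in any scoring system, changing one entry of the serving schedule in a player's favor never turns a win for that player into a loss. Hence FH is strategy-proof for all $p$ and $q$.*

*Proof.* Ignore the end of the game and let *FH* run forever. Let $\alpha_h$ and $\beta_h$ be the positions of the $h$th holds in $A$'s and $B$'s lists, with $\alpha_0=\beta_0=0$. By (1), round $h$ runs from the score $(\beta_{h-1},\alpha_{h-1})$ to $(\beta_h,\alpha_h)$.

Change one of $A$'s lost serves into a hold, say his $j$th hold, and mark the new play with primes. Then $\alpha'_j<\alpha_j$, and $\alpha'_h=\alpha_{h-1}$ for $h>j$. We claim that after any number of points, $A$'s score in the new play is at least his score in the old one.

Otherwise, at some time after the changed serve both plays stand at the same score $(x,y)$, and the next point goes to $A$ in the old play and to $B$ in the new one. Let these points lie in rounds $h$ and $h'$, respectively. Both are at least $j$, and

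$$\beta_{h'-1}\le x<\beta_h,\qquad \alpha_{h-1}\le y<\alpha'_{h'}.$$

The first chain gives $h'\le h$. If $h'>j$, then $\alpha'_{h'}=\alpha_{h'-1}\le\alpha_{h-1}$, contradicting the second. So $h'=j$, and $\alpha_{h-1}<\alpha'_j<\alpha_j$ gives $h=j$. In the new play $A$ has already held in round $j$, so $B$'s point is the hold that ends the round. This means that $x=\beta_j$, contradicting $x<\beta_h$.

Since $g$ is nondecreasing, the claim shows that if $A$ wins the old game, he wins the new one. The argument does not use who opens the first round, so it applies equally to $B$'s list. Reversing the changes covers points won by the receiver. Finally, a game in which a player throws points is an honest game on a schedule with finitely many entries changed against that player. ∎

### 3.4 The Effect of the Toss

Let $W(p,q)$ be the probability that $A$ wins when he holds with probability $p$ and $B$ with probability $q$. A player's chance of winning when serving first exceeds his or her chance when serving second by

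$$\tau=W(p,q)+W(q,p)-1.$$

**Theorem 5.** *Under FH and Win-by-One with target $n$,*

$$\tau=(-1)^{n-1}(p+q-1)^n.$$

*No deterministic moderate rule for that game has a polynomial $\tau$ divisible by $(p+q-1)^{n+1}$. Under FH and Win-by-Two with target $n$, $|\tau|\le|p+q-1|^{n-2}$.*

The proofs of Theorems 3 and 5 are in the Appendix.

### 3.5 Numerical Comparisons

Let $p=q$ and $k=n-1\ge1$. We compare the chances of reaching $k$–$k$. *CR* is the procedure in which $A$ opens every round, so on any schedule *CR* and *FH* have the same scores at the ends of rounds.

A round starting at $(x,y)$ with $x,y<k$ passes through $(k,k)$ before its last point with probability $p\bar p^{\,2k-x-y-1}$, whoever opens. If $y=k>x$, both rules have $A$ open. If $x=k>y$, the probability is $\bar p^{\,k-y}$ under *CR* and $p\bar p^{\,k-y-1}$ under *FH*.

Round $h$ ends at $(k,y)$ with probability $\binom{k-1}{h-1}\binom{y-1}{h-1}p^{2h}\bar p^{\,k+y-2h}$. Summing over $y<k$ and over $h$, we find that *FH* raises the chance of a tie by

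$$(2p-1)\sum_{h=1}^{k-1}\binom{k-1}{h-1}\binom{k-1}{h}p^{2h}\bar p^{\,2k-1-2h}.$$

| $p=q$ | Rule | Probability of 10–10 | First server wins (Win-by-One) |
|---|---|---|---|
| 2/3 | *SR* | 0.12 | 0.531 |
| | *CR* | 0.25 | 0.531 |
| | *FH* | 0.29 | 0.500003 |
| 3/4 | *SR* | 0.10 | 0.551 |
| | *CR* | 0.30 | 0.551 |
| | *FH* | 0.37 | 0.500244 |

*Table 1. Games to 11 between equal players. The entries for SR and CR are from [5].*

## 4. The Fairness of the Tennis Tiebreaker

In [5], the tennis tiebreaker is called fair because extra serves alone cannot account for a win. We make this precise by calling a rule *tennis-fair* if the winner's margin always exceeds the winner's surplus of serves. By (1),

$$(x-y)-(s_A-s_B)=2K,$$

so the requirement is that the winner has won more breaks than the loser.

**Corollary 2.** *Under Win-by-Two, FH is tennis-fair. If $p+q>1$, it is stochastically longest among all tennis-fair rules, fixed or variable. If also $p>q$, it is most accurate among them.*

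*Proof.* Under *FH* we have $|H|\le1$. When $A$ wins, $H+K\ge2$, so $K\ge1$. The case of $B$ is symmetric.

Now suppose that a tennis-fair rule lets $A$ serve at $(x,y)$. He may win all the remaining points and finish with $g(y)$. By (1) he has then served at most $g(y)-1$ times. Hence at $(x,y)$,

$$s_A\le g(y)-2=\max(n-2,y)<g(x).$$

By symmetry and Lemma 1 the rule is moderate, and Theorem 2 applies. ∎

## 5. Summary and Conclusions

When serving is an advantage, *FH* is both the longest and the most accurate moderate rule. Under Win-by-One it keeps the pre-toss odds of *SR*. Under Win-by-Two, with a target of at least 3, it shifts them strictly toward the better player. It gives no reason to throw a point, and in a long game the toss hardly matters.

If receiving is the advantage, as in top-level volleyball, then $p+q<1$. Exchanging "serve" and "receive" throughout, including in the definition of moderation, gives the corresponding results. The player with fewer breaks should then receive.

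Our optimality results assume constant hold probabilities, and they do not cover side-out scoring. For Win-by-Two with a general target, we have not identified the most accurate rule outside the moderate class. Theorem 3 determines it except where the trailing player has more holds.

## 6. Appendix

Put

$$\delta=p+q-1=p-\bar q=pq-\bar p\bar q,\qquad \rho=\frac{q\bar q}{p\bar p}.$$

Since $q\bar q-p\bar p=(p-q)\delta$, the number $\rho-1$ has the sign of $\delta$ when $p>q$.

A history $h$ is a word in the letters $A,\overline A,B,\overline B$. For a given rule, let $\sigma(h)$ be the probability that $A$ serves next, and let $w(h)$ be the product of the probabilities with which the rule chose the servers in $h$.

The subscript $+$ refers to the case in which $A$ holds with probability $p$, and $-$ to the case in which he holds with probability $q$. The probability of $h$ is then $w(h)L_\pm(h)$. Here $L_+$ has factors $p,\bar q,q,\bar p$ for the letters $A,\overline A,B,\overline B$, and $L_-$ is obtained by exchanging $p$ and $q$. Thus

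$$\frac{L_+}{L_-}=\Big(\frac pq\Big)^{H}\Big(\frac{\bar q}{\bar p}\Big)^{K}=\Big(\frac pq\Big)^{x-y}\rho^{K}. \tag{2}$$

### 6.1 Theorem 1: Accuracy under Win-by-One

Fix a rule, let $k=n-1$, and regard $p$ and $q$ as variables. Work in case $+$. Let $U_B(x,y)$ be $A$'s chance of winning from $(x,y)$ if $B$ serves all remaining points, and define $U_A$ likewise. At a live score,

$$U_B(x+1,y)-U_B(x,y+1)=\binom{2k-x-y}{k-x}\bar q^{\,k-x}q^{k-y}.$$

The expected change in $U_B$ is zero when $B$ serves, and is $\delta$ times this difference when $A$ serves.

Suppose that in $h$, player $A$ has held $i$ times and been broken $l$ times. Then $L_+(h)=p^i\bar p^{\,l}\bar q^{\,x-i}q^{y-l}$. Summing the expected changes over all unfinished histories gives

$$W(p,q)=U_B(0,0)+\delta\sum_{i,l=0}^k c_{il}M_{il},\qquad M_{il}=p^i\bar p^{\,l}\bar q^{\,k-i}q^{k-l}. \tag{3}$$

The coefficient $c_{il}\ge0$ depends only on the rule. It is positive exactly when $A$ can serve after $i$ holds and $l$ lost serves. The same argument with $U_A$ gives

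$$W(p,q)=U_A(0,0)-\delta\sum_{i,l=0}^k d_{il}M_{il},$$

where $d_{il}\geq0$ is positive exactly when $B$ can serve after $k-l$ holds and $k-i$ lost serves.

The polynomials $M_{il}=(q\bar q)^k(p/\bar q)^i(\bar p/q)^l$ are linearly independent, because the map $(p,q)\mapsto(p/\bar q,\bar p/q)$ has Jacobian $\delta/(q\bar q)^2$. Comparing the two expansions shows that $N_{il}=c_{il}+d_{il}$ is the same for every rule.

Now take $p>q$ with $\delta\ne0$, and put $\gamma_{il}=\delta\,[M_{il}(p,q)-M_{il}(q,p)]$. Since $M_{il}(p,q)/M_{il}(q,p)=\rho^{k-i-l}$, the number $\gamma_{il}$ has the sign of $k-i-l$.

Twice the accuracy is $W(p,q)+1-W(q,p)$. Use (3), and substitute $c_{il}=N_{il}-d_{il}$ when $i+l<k$. The result is

$$C-\sum_{i+l>k}|\gamma_{il}|\,c_{il}-\sum_{i+l<k}|\gamma_{il}|\,d_{il},$$

where $C$ does not depend on the rule. The first sum vanishes exactly when $A$ never serves more than $k+1$ times. The second vanishes exactly when $B$ never does. Both vanish for *SR*. ∎

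### 6.2 Theorem 2: Optimality of *FH*

We treat both objectives together. Let $u_+$ and $u_-$ be functions of the final score, and put $J(R)=E_+[u_+]+E_-[u_-]$.

- For *length*, $u_+=u_-=\varphi(T)$, where $\varphi(T)$ is either $T$ or the indicator of $T>t$.
- For *accuracy*, $p>q$, $u_+$ indicates that $A$ wins, and $u_-$ indicates that $B$ wins.

In each case $J$ is twice the quantity of interest.

A *position* $z$ is a word in which the order of the letters is ignored. It determines $x,y,H,K$, and $L_\pm$. Let $V$ be a function on positions that equals $L_+u_++L_-u_-$ at final positions and is $O\big((1+x+y)(L_++L_-)\big)$. At live positions define

$$V_A(z)=V(zA)+V(z\overline B),\qquad V_B(z)=V(zB)+V(z\overline A),$$

$$D_A=V-V_A,\qquad D_B=V-V_B,\qquad \Delta=V_B-V_A.$$

**Lemma 2.** *For every rule $R$, summing over unfinished histories,*

$$V(\varnothing)-J(R)=\sum_h w(h)\big[\sigma(h)D_A(h)+(1-\sigma(h))D_B(h)\big]. \tag{4}$$

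*If neither player is at game point at $z$, then*

$$\Delta(z)=D_A(zB)+D_A(z\overline A)-D_B(zA)-D_B(z\overline B). \tag{5}$$

*If only $A$ is at game point, then*

$$\Delta(z)=G(z)+D_A(zB)-D_B(z\overline B), \tag{6}$$

*where $G(z)=V(zAB)-V(z\overline A\,\overline B)-V(zA)+V(z\overline A)$.*

*Proof.* The summand in (4) is $w(h)V(h)$ minus the sum of $wV$ over the four one-point extensions of $h$. The sum telescopes, and the remainder tends to zero by the geometric tail of $T$.

Equation (5) follows from $V_A(zB)+V_A(z\overline A)=V_B(zA)+V_B(z\overline B)$, in which both sides consist of the same four terms. Equation (6) follows from $V_A(zB)-V_B(z\overline B)=V(zAB)-V(z\overline A\,\overline B)$. ∎

For the rest of this subsection, let

$$V(z)=L_+(z)E_+[u_+\mid z]+L_-(z)E_-[u_-\mid z],$$

where play from $z$ follows clauses 1 and 2, and a fair coin names the server at *balanced* positions, those with $H=0$ and $x=y$. Exchanging the players' names leaves $V$ unchanged, so $\Delta=0$ at balanced positions. Hence $D_A=0$ wherever clauses 1 and 2 permit $A$ to serve, and likewise for $B$.

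**Lemma 3.** *Suppose that $\delta>0$, that $H\ge0$ at $z$, and that only $A$ is at game point. Then $G(z)\ge0$. The inequality is strict for $\varphi(T)=T$. It is strict for accuracy if $(x+1,y+1)$ is live.*

*Proof.* The positions $zAB$ and $z\overline A\,\overline B$ have the same score and the same $H$. They therefore have the same expected payoffs, say $e_\pm$. Their likelihoods are $pqL_\pm(z)$ and $\bar p\bar qL_\pm(z)$. Also $L_\pm(zA)-L_\pm(z\overline A)=\delta L_\pm(z)$. Hence

$$G(z)=\delta\big[L_+(z)(e_+-u_+)+L_-(z)(e_--u_-)\big],$$

with $u_\pm$ evaluated at the final score $(x+1,y)$.

For length, $e_\pm\ge\varphi(x+y+2)$ and $u_\pm=\varphi(x+y+1)$, which proves the assertions about length.

For accuracy,

$$G(z)=\delta\big[L_-(z)\Pr\nolimits_-(B\text{ wins}\mid zAB)-L_+(z)\Pr\nolimits_+(B\text{ wins}\mid zAB)\big]. \tag{7}$$

This is a sum of positive multiples of $L_--L_+$, taken at the ends of the continuations that $B$ wins. Along a continuation $B$ serves only when $H\ge0$, so $H$ never falls below $-1$. When $B$ wins, $H+K=x-y\le-1$, and therefore $K\le0$. By (2), $L_+<L_-$ there. Every term is thus positive, and there is at least one term if $zAB$ is live. ∎

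*Proof of Theorem 2.* Let $\mathcal S$ be the set of live positions at which clauses 1 and 2 permit $B$ to serve, while Lemma 1 would permit $A$ to serve. By (1), these are the live positions with

$$0\le H<g(x)-y,\qquad\text{and}\qquad x\ge y\ \text{ if }H=0.$$

We claim that $\Delta\ge0$ on $\mathcal S$. Note that $D_A=\Delta$ there.

The claim holds at balanced positions, so let $z\in\mathcal S$ be unbalanced. We use four observations.

- $B$ is not at game point. If $H>0$ she needs at least two points, and if $H=0$ she is behind.
- $B$ is permitted to serve at $z\overline B$, and at $zA$ if it is live. So $D_B=0$ at those positions.
- Either $zB\in\mathcal S$, or clauses 1 and 2 select $A$ at $zB$, in which case $D_A(zB)=0$.
- If $z\overline A$ is live, it is an unbalanced member of $\mathcal S$, because $g$ is nondecreasing.

Equations (5) and (6) therefore become

$$\Delta(z)=D_A(zB)+\begin{cases}\Delta(z\overline A)&\text{if $A$ is not at game point,}\\ G(z)&\text{if he is.}\end{cases} \tag{8}$$

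If $g$ is bounded, the claim follows from Lemma 3 by backward induction on $x+y$. For general $g$, apply this to the scoring systems $\min(g,N)$. A fixed $z\in\mathcal S$ lies in the corresponding set for all large $N$, and the values converge to $V$ by the geometric tail. This proves the claim.

Iterating (8) now gives, for unbalanced $z\in\mathcal S$,

$$D_A(z)=\Delta(z)\ge G(z\overline A\cdots\overline A), \tag{9}$$

where just enough breaks are appended to bring $A$ to game point.

Whenever a moderate rule lets $A$ serve, either clauses 1 and 2 permit it, so that $D_A=0$, or the position is an unbalanced member of $\mathcal S$. The same holds for $B$ by symmetry. So every term in (4) is nonnegative. All terms vanish for a rule that obeys clauses 1 and 2, and in particular $J(FH)=V(\varnothing)$. This proves parts 1 and 3.

For $\varphi(T)=T$, Lemma 3 and (9) show that every violation of the clauses contributes a positive term. This proves part 2.

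For part 4, it suffices to show that each rule sometimes lets $A$ serve at a score $(m+1,m)$ with $m\ge n-2$ and $H\in\{0,1\}$. Such a position is an unbalanced member of $\mathcal S$, with $A$ at game point and $(m+2,m+1)$ live. Both strict inequalities of Lemma 3 then apply.

- Under *SR*, let $B$ win the first $n-2$ points and $A$ the next $n-1$. Then $H=1$.
- Under *CR*, let $A$ win the first $n-1$ points and $B$ the next $n-2$. Then $H=0$.
- Under the tennis order, take $m$ odd. Then $A$ serves point $2m+2$ and $s_A=m$, so $H=0$. ∎

### 6.3 Theorem 3: Unrestricted Rules

Assume first that $g$ is bounded. Replace positions by states $(x,y,L_+,L_-)$ with arbitrary positive weights. Appending a letter changes the score and multiplies the weights as before. Let $V$ be the maximum, over all ways of continuing, of

$$L_+\Pr\nolimits_+(A\text{ wins})+L_-\Pr\nolimits_-(B\text{ wins}).$$

Then $V=\max(V_A,V_B)$, so $D_A=\max(\Delta,0)$ and $-D_B=\min(\Delta,0)$. Equations (5) and (6) remain valid. Since $V$ is homogeneous in the weights,

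$$G=\delta\max\big[L_-\Pr\nolimits_-(B\text{ wins})-L_+\Pr\nolimits_+(B\text{ wins})\big], \tag{10}$$

where the maximum is over continuations from $(x+1,y+1)$. Exchanging names gives

$$\Delta(x,y,L_+,L_-)=-\Delta(y,x,L_-,L_+). \tag{11}$$

We show by backward induction on $x+y$ that $\Delta$ is nonincreasing in $L_+$ and nondecreasing in $L_-$. If both players are at game point, $\Delta=\delta(L_--L_+)$. If neither is, use (5). If only $A$ is, use (6) and (10). If only $B$ is, use the preceding case and (11).

Now consider actual positions with $H\ge0$ and $x\ge y$. We claim that $\Delta\ge0$ there.

If $x=y$, then $K=-H\le0$, so $L_+\le L_-$ by (2). By (11), $\Delta=0$ at equal weights, and monotonicity gives the claim.

If $x>y$, use backward induction. Here $B$ is not at game point. The positions $zA$ and $z\overline B$ still have $H\ge0$ with $A$ not behind, so the $D_B$ terms in (5) and (6) vanish. The $D_A$ terms are nonnegative. Finally, (10) is at least (7), which is nonnegative. This proves the claim.

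For general $g$, the optimal values for $\min(g,N)$ converge, because the geometric tail is uniform over rules. The limit satisfies $V=\max(V_A,V_B)$ and the claim. By (4), a rule that always chooses a server attaining this maximum is most accurate. The claim and its mirror image allow such a rule to obey clauses 1 and 2 whenever they select a player who is not ahead.

In the tiebreaker, a leader has always just won a point. Under *FH*, a player who has just won a point has at least as many holds as the opponent. So *FH* never gives the leader the serve, and all its choices attain the maximum. ∎

### 6.4 Theorem 5: The Toss

Let $m=n-1$ under Win-by-One and $m=n-2$ under Win-by-Two, so that $g(y)=n$ for $y\le m$. Consider a round starting at $(j,j)$. Let $\tau_j$ be $A$'s chance of winning the game if he opens the round, minus his chance if $B$ opens. Then $\tau=\tau_0$.

Let $j<m$. Fix in advance the numbers $a$ and $b$ of serves that $A$ and $B$ lose before their next holds. There are three cases.

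- *Both are zero*, with probability $pq$. The round ends at $(j+1,j+1)$ and the order is reversed. This case contributes $-pq\,\tau_{j+1}$.
- *Exactly one is zero*, say $a=0<b$. Then $B$'s score is at most $m$ throughout the round. In either order, $A$ wins during the round exactly when $j+1+b\ge n$. Otherwise the round ends at the same unequal score, and $B$ opens the next one. This case contributes nothing.
- *Both are positive*, with probability $\bar p\bar q$. Conditionally, $(a-1,b-1)$ has the original distribution of $(a,b)$. Compare with the round from $(j+1,j+1)$ that has these reduced numbers and the same opener, say $A$. In both rounds, $B$ wins during $A$'s turn exactly when $j+a\ge n$. Otherwise both reach $(j+2,j+a)$ and coincide from then on. This case contributes $\bar p\bar q\,\tau_{j+1}$.

Thus $\tau_j=-\delta\tau_{j+1}$, and $\tau=(-\delta)^m\tau_m$. Under Win-by-One, $\tau_{n-1}=p-\bar q=\delta$. Under Win-by-Two, $|\tau_m|\le1$. This proves both statements about *FH*.

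Finally, let $R$ be a deterministic moderate rule for Win-by-One, and let $R'$ be $R$ with the names exchanged. Then $\tau=W_R(p,q)-W_{R'}(p,q)$. Section 6.1 does not use who serves first, so it applies to both rules. Both have $c_{il}=0$ for $i+l>k$ and $c_{il}=N_{il}$ for $i+l<k$.

Since $M_{i,k-i}=(pq)^i(\bar p\bar q)^{k-i}$, equation (3) gives $\tau=\delta F(pq,\bar p\bar q)$, where $F$ is a homogeneous polynomial of degree $n-1$. At $p=q=1$ the winner is determined, so $\tau=\pm1$ and $F\ne0$.

Write $F(P,Q)=(P-Q)^eF_1(P,Q)$ with $e\le n-1$ and $F_1(1,1)\ne0$. Then $\tau=\delta^{e+1}F_1(pq,\bar p\bar q)$. The last factor is nonzero when $p+q=1$ and $0<p<1$, so $\delta^{n+1}$ does not divide $\tau$. ∎
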